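# Restricted line location in three dimensions: a near-cubic bound for fat forbidden polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract:** A line in three-dimensional space is to be located so that it avoids the interiors of some convex polytopes and meets some others. If the polytopes have $N$ edges in total, there can be $\Theta(N^4)$ feasible lines that are simple common tangents of four polytopes. We prove that there are only $O(N^{3+\varepsilon})$ if the forbidden polytopes are fat, whatever their sizes and orientations. Disjoint cubes can already produce $\Omega(N^3)$. The proof interprets the problem as one about planar triangles moving with two degrees of freedom. For $K$ such polytopes in general position, each with a bounded number of faces, we also find an optimal feasible line in expected time $O(K^{3+\varepsilon})$. This holds for continuous semialgebraic objectives of bounded complexity, such as least squares.

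## 1 Introduction

In a restricted line location problem, a straight line has to approximate some existing facilities without crossing a forbidden region. Schöbel [Sch99] solved the planar median and center problems with a forbidden polygon. She transferred the restriction to a dual space and obtained a finite candidate set for every norm. Her final section considers several forbidden regions, as well as regions that the line is required to meet, and leaves higher dimensions for further research. Lines in $\mathbb R^3$ model shafts, tunnels and boreholes. For their unrestricted location see [BJS02].

The difficulty in $\mathbb R^3$ is the shape of the feasible set. A line has four degrees of freedom, so the candidates fixed by the regions alone include the feasible lines touching four regions. For $K$ convex polytopes with $N$ edges in total there are $O(K^2N^2)$ of them [BDD+07]. The order $N^4$ is attained by long thin obstacles.

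Bounds close to cubic are known in three kinds of situation; see [ST06] for a survey of the earlier work.

- All regions are convex and have to be met [KS03, KRS10].
- There is one star-shaped obstacle [Pel94].
- The obstacles are balls. This was shown for congruent balls by Agarwal, Aronov, Koltun and Sharir [AAKS05] and for arbitrary balls by Rubin [Rub12]. Glisse and Lazard [GL12] gave a cubic lower bound.

The last result suggests that thinness of the obstacles is the only reason for quartic behaviour. For *points* avoiding fat tetrahedra, the corresponding saving of one power is a theorem of Ezra and Sharir [ES09]. For lines we know of no earlier subquartic bound, even when the obstacles are arbitrary cubes.

We prove the bound $O(N^{3+\varepsilon})$ for fat convex forbidden polytopes together with arbitrary convex required polytopes (Theorem 3). The polytopes may overlap, and nothing is assumed about their relative sizes or the precision of their coordinates. In general position this gives a near-cubic candidate set for all optimal lines that touch four regions (Theorem 4). If, in addition, the polytopes and the objective have bounded complexity, it gives a near-cubic algorithm (Theorem 5).

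Several ingredients come from earlier work. We rely on the overlay theorem of [ASS96]. Reducing a free-space problem to regions between two envelopes is the strategy of [AAKS05, AEKS06, Rub12]. Covering a fat polygon by simpler triangles goes back at least to [MPS+94]. Our sampling lemma is a variant of shallow cuttings [CS89, AES99], and our discs and annuli resemble the cells of [AMN+98]. The new point is that an unbounded range of scales can be handled by looking along a suitable one of the four touched edges and consulting at most two further polytope vertices (Lemma 5).

Section 2 contains the definitions and the facts on envelopes. Section 3 introduces the dual interpretation, and Section 4 proves the bound in dual space. Section 5 returns to the location problem, and Section 6 discusses extensions.

## 2 Problem description and basic concepts

### 2.1 Locating lines in space

We are given $K$ convex polytopes in $\mathbb R^3$ with nonempty interiors and $N$ edges in total. We call them *regions*. Each region is either *forbidden* or *required*. A line is *feasible* if it misses the interior of every forbidden region and meets every required region.

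Given facilities $A_1,\dots,A_M$, weights $w_m>0$ and a distance $d$ derived from a norm, the restricted median and center problems ask for a feasible line minimizing

$$f(l)=\sum_m w_m d(A_m,l)\qquad\text{or}\qquad g(l)=\max_m w_m d(A_m,l).$$

A region is *$\kappa$-fat* if it contains a ball of radius $\kappa$ times its diameter. **Throughout, the forbidden regions are $\kappa$-fat for a fixed $\kappa>0$.** The required regions are arbitrary. The number $\varepsilon>0$ is arbitrarily small, and implicit constants may depend on $\varepsilon$ and $\kappa$.

A line *touches* a region if it meets the region but not its interior. A touching line is a *simple common tangent* if

- it touches exactly four regions,
- it meets each of them in a single point, interior to an edge, and
- the four equations saying that it meets these edges have linearly independent differentials.

A feasible simple common tangent is called a *vertex line*.

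The regions are in *general position* if edges of different regions are never coplanar and every line touching four regions is a simple common tangent. Generic rigid motions of the regions achieve this.

The complexity of the feasible set is usually measured by its number of zero-dimensional faces. In general position, such a face is either a vertex line, or it passes through a polytope vertex or lies in a facet plane. Lines of the last two kinds are determined by at most three polytope faces, so there are $O(N^3)$ of them. It therefore suffices to count vertex lines.

### 2.2 Envelopes of bivariate functions

A semialgebraic set or function has *bounded complexity* if it is described by a bounded number of polynomials of bounded degree. A partial function is given the value $+\infty$ outside its domain when we take minima.

**Theorem 1 ([ASS96]; see also [SA95])** *Consider $n$ partial semialgebraic functions on $\mathbb R^2$ of bounded complexity, in general position.*

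1. *If they are divided into three families, the plane can be partitioned into $O(n^{2+\varepsilon})$ cells of bounded complexity such that, on each cell, the minimum of each family is one fixed function or is $+\infty$.*
2. *If they are divided into two families, the region above all graphs of the first family and below all graphs of the second has $O(n^{2+\varepsilon})$ vertices.*

Part 1 is the overlay theorem applied to the three pairs of families, followed by vertical decomposition in the plane.

General position will be no restriction, because only finitely many arguments $v$ matter in each application. Each function can be replaced by boundedly many surface patches that reproduce its values at these arguments and have none of them on the boundary of their domains. A small generic perturbation of the patches then preserves strict inequalities and transversal triple intersections.

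**Lemma 1** *Let $L$ be a set of at most $n$ indices, $n\ge2$. For $j\in L$ let $\varphi^1_j,\varphi^2_j,\varphi^3_j$ be partial semialgebraic functions on $\mathbb R^2$ of bounded complexity. Let $1\le k\le 2|L|$, and let $\mathcal Z$ be a collection of $n^{O(1)}$ sets, each of size at most $k$ and of the form*

$$Z=\{j\in L:\ \varphi^i_j(v)\le r_i\text{ for some }i\},\qquad v\in\mathbb R^2,\ r_1,r_2,r_3\in\mathbb R.$$

*Then there are $O((|L|/k)^{2+\varepsilon}\log n)$ subsets of $L$, each of size $O(k\log n)$, such that every $Z\in\mathcal Z$ is contained in one of them.*

Proof: After raising the thresholds slightly, we may perturb the functions into general position without changing any $Z$.

Choose a sample $S\subseteq L$ by taking each index independently with probability $1/(2k)$. Let $E^i=\min_{j\in S}\varphi^i_j$. For every cell $\tau$ given by Theorem 1 for the sample, put

$$L_\tau=\{j\in L:\ \varphi^i_j(v)<E^i(v)\text{ for some }v\in\tau\text{ and some }i\}.$$

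Then $L_\tau\cap S=\emptyset$. Each $L_\tau$ is defined by a semialgebraic condition of bounded complexity, so only $n^{O(1)}$ subsets of $L$ can occur as some $L_\tau$. A union bound shows that, with probability at least $15/16$, all $L_\tau$ have size $O(k\log n)$. With probability at least $15/16$ we also have $|S|\le 8|L|/k$.

A given $Z$ is disjoint from $S$ with probability at least $1/2$. In that case $E^i(v)>r_i$ for all $i$, so $Z\subseteq L_\tau$ for the cell containing $v$. All three events occur together with probability at least $3/8$. Hence $O(\log n)$ independent samples, discarding those that violate a size bound, cover all of $\mathcal Z$ with positive probability. QED

## 3 A dual interpretation by moving triangles

We represent the line $\{(p+zv,z):z\in\mathbb R\}$ by the dual point $(v,p)\in\mathbb R^2\times\mathbb R^2$. It meets a set $P$ if and only if $p\in\pi_v(P)$, where

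$$\pi_v(x,z)=x-zv\qquad(x\in\mathbb R^2,\ z\in\mathbb R).$$

For fixed $v$ we thus have to place a point among polygons.

Fix an angle $0<\alpha\le\pi/6$. A *moving triangle* is given by two polynomial maps $a,b:\mathbb R^2\to\mathbb R^2$ of bounded degree and an open semialgebraic set $U$ of bounded complexity on which $a\ne b$. For $v\in U$ the triangle is *present*. It is then the closed isosceles triangle with base $[a(v),b(v)]$ and base angles $\alpha$, lying to the left of the oriented base.

An *event* of a family of moving triangles is a pair $(v,p)$ with the following properties.

- The point $p$ is interior to the bases of four triangles present at $v$, and lies in no other triangle present at $v$.
- No two of the four bases are parallel.
- The four equations $\det(b(v)-a(v),\,p-a(v))=0$ have linearly independent differentials at $(v,p)$.

A family of $n$ moving triangles has $O(n^4)$ events, by Bézout's theorem. Section 4 improves this as follows.

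**Theorem 2** *For fixed $\alpha$, a family of $n$ moving triangles has $O(n^{3+\varepsilon})$ events.*

The next lemma connects this with our problem.

**Lemma 2** *Let $\sin\alpha=\kappa/4$. The number of vertex lines is at most the total number of events of three families of $2N$ moving triangles.*

Proof: Vertex lines persist under small rigid motions of the regions, by the implicit function theorem. So we may assume that edges of different regions are not coplanar. Using one of three choices of the $z$-axis, every line has a representation with $|v|\le\sqrt2$. We treat each choice separately.

For every edge $e$ of a region $P$, and for each orientation of $e$, we take a moving triangle with base $\pi_v(e)$. It is present if all of the following hold:

- $|v|<\sqrt3$;
- $e$ and $(v,1)$ span a plane that meets $P$ only in $e$;
- $\pi_v(P)$ lies to the left of the base if $P$ is forbidden, and to the right if $P$ is required.

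The last two conditions are strict sign conditions involving the two facets at $e$.

Let $P$ be forbidden, with diameter $\Delta$. The polygon $\pi_v(P)$ has diameter at most $2\Delta$ and contains a disc of radius $\kappa\Delta$. The triangle spanned by the base and the center of this disc therefore has base angles at least $\arcsin(\kappa/2)>\alpha$. Hence our triangle, apart from its base, lies in the interior of $\pi_v(P)$. If $P$ is required, the triangle apart from its base lies outside $\pi_v(P)$.

Consequently a feasible line projects into a present triangle only if it meets the corresponding edge. A vertex line meets exactly four edges of the regions it touches, and the four corresponding triangles are present. Their bases are pairwise non-parallel, since the edges are not coplanar. So the vertex line is an event. QED

From now on let $C=1/\sin\alpha\ge2$. Suppose a line $\ell$ crosses the base of a triangle transversally, at an interior point $q$ of the base. The intersection $[q,q']$ of $\ell$ with the triangle is called its *chord*. The point $q'$ lies on a leg. We call the base endpoint of that leg the *tip* of the chord, choosing either one if $q'$ lies on both legs.

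**Lemma 3** *Let $x$ be the tip of the chord $[q,q']$.*

1. *$|x-q|\le C|q-q'|$.*
2. *Let $o\in\ell$, and suppose that the chord lies on one side of $o$, at distances between $a\ge0$ and $b$. Then $a/C<|x-o|\le Cb$.*

Proof: The chord subtends the angle $\alpha$ at $x$. So the circle through $q,q',x$ has diameter $C|q-q'|$, which proves part 1.

For part 2 we may assume that $a$ and $b$ are the distances of the ends of the chord from $o$. The largest distance from $o$ to the circle is at most $a+C(b-a)\le Cb$, and the last inequality is strict if $a>0$. The product of the largest and the smallest distance is the power of $o$, namely $ab$. This gives the claim for $a>0$. For $a=0$, note that $x\notin\ell$. QED

## 4 Counting the events

### 4.1 One direction at a time

Fix an event $(v,p)$. In this subsection everything takes place in the plane belonging to $v$.

By the *sites* we mean all $2n$ base endpoints, counted with multiplicity, whether or not their triangles are present. The *corners* are the eight endpoints of the four bases through $p$. Let $\rho>0$ be the smallest distance from $p$ to a corner.

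A *pivot* is a corner $u$ together with its triangle. Once a pivot is chosen, $\ell$ denotes the line containing its base, and chords are taken on $\ell$. The other three triangles of the event have chords ending at $p$. Two points of $\ell$ *bracket* the event if $p$ lies strictly between them and each of these three chords contains one of the two points in its relative interior.

Let $\Lambda\ge100C$ be a fixed integer and $Q=\Lambda^9$. For sites $h,h'$ we define a set $Cand(h,h')\subset\ell$ of bounded size. It consists of the points at signed distance $is/Q$ from $o$, where

- $o$ is either $u$ or the orthogonal projection of $h$ to $\ell$,
- $s$ is the distance from $o$ to one of $u,h,h'$, and
- $i$ is an integer with $|i|\le Q^2$.

We call $(h,h')$ *sufficient* if two points of $Cand(h,h')$ bracket the event. A single site $h$ is sufficient if $(h,h)$ is.

**Lemma 4**

1. *If one of the above choices of $o$ and $s$ satisfies $|p-o|\le\Lambda^4\rho$ and $\Lambda^{-4}\rho\le s\le\Lambda^4\rho$, then $(h,h')$ is sufficient.*
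2. *Let $m_-,p,m_+$ be distinct points, in this order, on a ray of $\ell$ starting at a point $o$, where $m_-=o$ is allowed. If no corner $x$ satisfies $|m_--o|/C<|x-o|\le C|m_+-o|$, then $m_-,m_+$ bracket the event.*

Proof: In part 1, the points of $Cand(h,h')$ for this choice have spacing $s/Q<\rho/C$. They extend to distance $Qs\ge\Lambda^5\rho$ on both sides of $o$. So there is one on each side of $p$, at positive distance less than $\rho/C$. By Lemma 3, the three chords have length at least $\rho/C$.

In part 2, a chord ending at $p$ that contains neither $m_-$ nor $m_+$ in its relative interior lies in $[m_-,m_+]$. Its tip is a corner, and Lemma 3 places it in the excluded range. QED

To find sufficient sites we use three types of *search*. Each consists of a point $m\in\ell$ and a function $\varphi$ on the plane. The last two types depend on a site $h$.

- **Disc.** Here $m=u$ and $\varphi(x)=|x-u|$.
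- **Outward annulus.** Here $m$ is one of the two points of $\ell$ at distance $\Lambda^2|h-u|$ from $u$. We put $\varphi(x)=|x-u|$ if $|x-u|>\Lambda^2|h-u|/C$, and $\varphi(x)=\infty$ otherwise.
- **Inward annulus.** Let $o$ be the projection of $h$ to $\ell$. Then $m$ is one of the two points of $\ell$ at distance $|u-o|/\Lambda$ from $o$. We put $\varphi(x)=-|x-h|$ if $|x-h|\le|u-h|$, and $\varphi(x)=\infty$ otherwise.

A *step* $(\Omega,H)$ for the event consists of a search, a set $\Omega=\{x:\varphi(x)\le r\}$ with $r\in\mathbb R$, and a nonempty set $H$ of sites, such that:

**(S1)** $m\neq p$, and every chord of a present triangle that lies in the segment $[m,p]$ has its tip in $\Omega$;

**(S2)** $H\subseteq\Omega$, and $H$ contains at least a quarter of the sites in $\Omega$.

By Lemma 3, a disc satisfies (S1) as soon as its radius is at least $C|p-u|$.

**Lemma 5** *Every event has a pivot and a disc step $(\Omega,H)$ with the following property. For each $h\in H$,*

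- *either $h$ is sufficient,*
- *or there is a second step $(\Omega',H')$, whose search is a disc or an annulus formed with $h$, such that $H'\subseteq\Omega$ and $(h,h')$ is sufficient for all $h'\in H'$.*

Proof: We use the following observation twice. Given two points at distance $r$, call one of them *light* if its open disc of radius $r/2$ contains no more sites than that of the other. In any set containing both discs, at least half of the sites then have distance at least $r/2$ from the light point.

Let $c$ be a corner with $|p-c|=\rho$.

*Case 0: some corner $c'$ satisfies $\Lambda^{-3}\rho\le|c'-c|\le\Lambda^3\rho$.*

Take as pivot the light one $u$ of $c,c'$. Let $\Omega$ be the disc of radius $\Lambda^4\rho\ge C|p-u|$ about $u$. At least half of its sites have distance at least $|c-c'|/2\ge\Lambda^{-4}\rho$ from $u$. These form $H$, and each of them is sufficient by Lemma 4, part 1.

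*Preparation for the remaining cases.* Now every corner is either *inner*, at distance less than $\Lambda^{-3}\rho$ from $c$, or *outer*, at distance more than $\Lambda^3\rho$ from $c$. The other endpoint of the base of $c$ is outer.

Let $r_0\le2\Lambda^{-3}\rho$ be the diameter of the set of inner corners. Let $u^-$ be the light one of a pair of inner corners realizing this diameter; if $r_0=0$, let $u^-=c$. Write $D(x)=|x-u^-|$, so that $\rho\le D(p)\le2\rho$. Let $u^+$ be an outer corner minimizing $D$, and put

$$R=D(u^+)\ge(\Lambda^3-1)\rho .$$

Let $W_0$ be the set of sites with $D<\rho/\Lambda$. It contains $u^-$. Let $\mu$ be the largest number such that at least half of $W_0$ has $D\ge\mu$. Then at least half of $W_0$ also has $D\le\mu$, and $\mu<\rho/\Lambda$. Lightness gives $\mu\ge r_0/2$. Therefore

$$\text{every corner satisfies } D\le2\mu\ \text{ or }\ D\ge R. \tag{1}$$

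Finally let

$$W_1=\{x\in W_0: D(x)>\Lambda\mu\},\qquad W_2=\{\text{sites }x:\rho/\Lambda\le D(x)\le\Lambda R\}.$$

The set $W_2$ contains $u^+$.

For the pivot $u^-$ we have the following fact.

$$\text{If }\mu\le D(y)\le\Lambda^4\rho\text{ and }y'\in W_2,\text{ then }(y,y')\text{ and }(y',y)\text{ are sufficient.}\tag{2}$$

Indeed, if $D(y)$ or $D(y')$ lies in $[\Lambda^{-4}\rho,\Lambda^4\rho]$, then part 1 of Lemma 4 applies. Otherwise $D(y)<\Lambda^{-4}\rho$ and $D(y')>\Lambda^4\rho$. On the ray from $u^-$ through $p$, take $m_-$ and $m_+$ at distances $\Lambda^2D(y)$ and $D(y')/\Lambda^2$ from $u^-$. They enclose $p$, and

$$\Lambda^2D(y)/C\ge2\mu,\qquad CD(y')/\Lambda^2<R .$$

So they bracket the event, by (1) and part 2 of Lemma 4.

*Case 1: $|W_2|\ge|W_0|$.*

The pivot is $u^-$. The first step uses the disc of radius $\Lambda R$, whose sites are $W_0\cup W_2$, with $H=W_2$.

The second step uses the disc of radius $CD(p)$, and $H'$ consists of its sites with $D\ge\mu$. These are at least half of $W_0$ and all other sites of the disc, so (S2) holds. Now apply (2).

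*Case 2: $|W_1|\le|W_2|<|W_0|$.*

The pivot is $u^-$. The first step uses the disc of radius $\Lambda R$, with $H=\{x\in W_0:D(x)\ge\mu\}$. This is at least a quarter of $W_0\cup W_2$.

Let $h\in H$. If $D(h)\ge\Lambda^{-4}\rho$, then $h$ is sufficient. Otherwise take the outward annulus with $m$ between $u^-$ and $p$, and put

$$\Omega'=\{x:\Lambda^2D(h)/C<D(x)\le\Lambda R\}.$$

Condition (S1) follows from Lemma 3. The inner radius lies in $[\Lambda\mu,\rho/\Lambda)$. So the sites of $\Omega'$ include $W_2$ and are contained in $W_1\cup W_2$. Hence $H'=W_2$ satisfies (S2), and (2) applies again.

*Case 3: $|W_2|<|W_1|$.*

The pivot is $u^+$, so $\ell$ is now the base line of $u^+$. The first step uses the disc of radius $C|p-u^+|$ about $u^+$. Its sites include $W_0$ and are contained in $W_0\cup W_2$. Since $|W_2|<|W_0|$, the set $H=\{x\in W_0:D(x)\le\mu\}$ satisfies (S2).

Let $h\in H$, let $o$ be its projection to $\ell$, and put $\delta=|h-o|$. Both $\delta$ and $|p-o|$ are at most $|p-h|\le3\rho$. If $\delta\ge\Lambda^{-4}\rho$, then $h$ is sufficient by Lemma 4, part 1. So assume $\delta<\Lambda^{-4}\rho$. Then

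$$D(o)\le\mu+\delta\le2\rho/\Lambda,\qquad |p-o|\ge\rho/2,\qquad R/2\le|u^+-o|\le2R .$$

Let $m_+$ be the point at distance $|u^+-o|/\Lambda$ from $o$ on the ray from $o$ through $p$. It lies beyond $p$, and $C|m_+-o|\le R/50$. Take the inward annulus with $m=m_+$, and put

$$\Omega'=\{x:\mu\le|x-h|\le|u^+-h|\}.$$

By Lemma 3, the tip $x$ of a chord in $[p,m_+]$ satisfies $\rho/(2C)<|x-o|\le R/50$. Hence $\rho/\Lambda<|x-h|\le R/2$, and (S1) holds.

The sites of $\Omega'$ include $W_1$ and are contained in $W_0\cup W_2$. Thus $H'=\Omega'\cap W_0$ satisfies (S2). It also lies in the first disc.

Let $h'\in H'$ and $s=\max\{\delta,|h'-o|\}\le\rho$. If $s\ge\Lambda^{-4}\rho$, then $(h,h')$ is sufficient by Lemma 4, part 1. Otherwise let $m_-$ be the point at distance $\Lambda s$ from $o$ towards $p$. It lies before $p$.

We have $\mu\le|h'-h|\le2s$. So by (1), every corner has distance from $o$ either at most $3\mu+\delta\le7s\le\Lambda s/C$, or more than $R/2$. By part 2 of Lemma 4, the points $m_-,m_+\in Cand(h,h')$ bracket the event. QED

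### 4.2 All directions together

Now let $v$ vary. Fix a moving triangle and one of its base endpoints $u$ as pivot, and consider only events for which Lemma 5 selects this pivot.

We identify $\ell(v)$ with $\mathbb R$ by signed distance from $u(v)$. An event then becomes a point $(v,p)\in\mathbb R^2\times\mathbb R$. If triangle $j$ has a chord on $\ell(v)$, let $q_j(v)$ be the end of the chord on its base. A set $L$ of triangles *carries* an event if it contains the three triangles of the event other than the pivot.

For fixed $h,h'$, each of the boundedly many points defining $Cand(h,h')$ is a continuous semialgebraic function of $v$ of bounded complexity. The searches are likewise semialgebraic of bounded complexity.

**Lemma 6** *For fixed $L,h,h'$, there are $O(|L|^{2+\varepsilon})$ events carried by $L$ for which $(h,h')$ is sufficient.*

Proof: It is enough to fix two functions $m_-,m_+$ from $Cand(h,h')$ and count the events that they bracket with $m_-<p<m_+$. For $j\in L$ define two partial functions:

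- $\psi_j^-=q_j$ where $q_j$ is the right end of the chord and $m_-$ is interior to the chord;
- $\psi_j^+=q_j$ where $q_j$ is the left end of the chord and $m_+$ is interior to the chord.

Their domains are open.

At a bracketed event, each of its three triangles gives one of these functions with value $p$, and the three graphs meet transversally. Any other triangle has $\psi_j^-(v)<p$ and $\psi_j^+(v)>p$ whenever these values are defined, since otherwise its chord would contain $p$. So the event is a vertex of the region above all $\psi^-_j$ and below all $\psi^+_j$. Apply Theorem 1, part 2. QED

The following lemma shows that performing a step costs only logarithmic factors.

**Lemma 7** *Fix a set $L$ of triangles and a search $(m,\varphi)$. Let $Y$ be a set of events carried by $L$. Suppose each of them is given a step $(\Omega,H)$ for this search, in which all sites of $H$ belong to triangles of $L$. Then there is a family of pairs $(L',h)$, with $L'\subseteq L$ and $h$ a site, such that*

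$$\sum_{(L',h)}|L'|^{2+\varepsilon}\le|L|^{2+\varepsilon}\log^{O(1)}n,$$

*and such that every event in $Y$ has a pair for which*

- *$h\in H$,*
- *$L'$ carries the event, and*
- *$L'$ contains every triangle of $L$ with a site in $\Omega$.*

Proof: By symmetry we may restrict ourselves to the events with $m<p$. For $j\in L$ define:

- $\varphi_j$ as the minimum of $\varphi$ over the two sites of $j$;
- $\psi_j^-=q_j$ where $q_j$ is the right end of the chord and the chord contains $m$;
- $\psi_j^+=q_j$ where $q_j$ is the left end of the chord and $q_j\ge m$.

For an event with $\Omega=\{\varphi\le r\}$, put

$$Z=\{j\in L:\ \varphi_j(v)\le r\ \text{ or }\ \psi_j^+(v)\le p\ \text{ or }\ -\psi_j^-(v)\le-p\}.$$

We claim that $Z$ consists exactly of the triangles of $L$ with a site in $\Omega$ and the three triangles of the event.

If $\psi^-_j(v)\ge p$, then the chord of $j$ contains $p$, so $j$ belongs to the event. If $\psi^+_j(v)\le p$, then the chord either contains $p$ or lies in $[m,p]$. In the latter case its tip is in $\Omega$, by (S1).

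Conversely, let $j$ be one of the three triangles of the event. If $p$ is the left end of its chord, then $\psi_j^+(v)=p$. If $p$ is the right end, then either the chord contains $m$ and $\psi_j^-(v)=p$, or the chord lies in $[m,p]$ and its tip is in $\Omega$. This proves the claim.

By (S2) we get $|Z|\le4|H|+3\le7|H|$. Group the events by the power of two $k$ with $|Z|\le k<2|Z|$. For each of the $O(\log n)$ groups, Lemma 1 gives $O((|L|/k)^{2+\varepsilon}\log n)$ sets $L'$ of size $O(k\log n)$. Assign each event to a set $L'$ containing its $Z$.

The set $H$ of an event assigned to $L'$ contains at least $k/14$ of the $O(k\log n)$ sites of $L'$. There are only $O(n^4)$ events. Hence $O(\log^2n)$ random sites of $L'$ meet all these sets $H$ with positive probability. Fix such sites and pair $L'$ with each of them. Summing $|L'|^{2+\varepsilon}$ over all pairs gives the stated bound. QED

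**Proof of Theorem 2:** Fix one of the $2n$ pivots. Apply Lemma 7 to the set of all triangles and the first steps from Lemma 5. We obtain pairs $(L,h)$ with

$$\sum|L|^{2+\varepsilon}\le n^{2+\varepsilon}\log^{O(1)}n .$$

Assign each event to a pair provided for it by Lemma 7, and consider the events assigned to one pair $(L,h)$.

Those for which $h$ is sufficient number $O(|L|^{2+\varepsilon})$, by Lemma 6. Each of the others has a second step, which uses one of at most five searches determined by $h$. Since $H'\subseteq\Omega$, all sites of $H'$ belong to triangles of $L$. We may therefore apply Lemma 7 again, to $L$ and each of these searches. This gives pairs $(L',h')$ such that each remaining event is carried by some $L'$ with $(h,h')$ sufficient. By Lemma 6, the number of these events is

$$O\Big(\sum|L'|^{2+\varepsilon}\Big)\le|L|^{2+\varepsilon}\log^{O(1)}n .$$

Thus each pivot is selected by at most $n^{2+\varepsilon}\log^{O(1)}n$ events. Sum over the pivots and adjust $\varepsilon$. QED

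## 5 Restricted problems with fat polytopes

**Theorem 3** *Let convex polytopes with $N$ edges in total be given, of which the forbidden ones are $\kappa$-fat. Then there are $O(N^{3+\varepsilon})$ vertex lines. For pairwise disjoint forbidden cubes there can be $\Omega(N^3)$.*

Proof: The upper bound follows from Lemma 2 and Theorem 2.

For the lower bound we combine two planar configurations. All squares in them have their diagonals parallel to the coordinate axes.

In the $xz$-plane, place $2n$ tiny squares with centers $(i/(100n^2),-1)$ and $(i/(100n^2),-2)$, for $1\le i\le n$. Any two squares from different rows have a common tangent which touches each of them in one corner and misses all other squares. These $n^2$ lines satisfy $|x|<1$ for $0\le z\le10n+2$. Extend the squares to cubes symmetric about the plane $y=0$.

In the $yz$-plane, place $n$ squares of side 2 whose corners with least $y$-coordinate are $(\eta i^2,10i)$, for $1\le i\le n$. For small $\eta>0$, each of the $n-1$ lines through two consecutive such corners touches two squares and misses the others. For $-3\le z\le0$ these lines stay strictly within the $y$-range of the tiny cubes. Extend the large squares to cubes symmetric about the plane $x=0$.

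A line from the first configuration and a line from the second are the projections of one line $x=a+bz$, $y=c+dz$ in space. It touches four cubes, each in an interior point of an edge, and misses the other cubes. The four conditions are two independent linear equations in $(a,b)$ and two in $(c,d)$. So the $3n$ disjoint cubes have at least $n^2(n-1)$ vertex lines. QED

These vertex lines survive a small motion of the cubes into general position. The next theorem uses Theorem 3 to describe optimal lines, for the median problem, the center problem and any other objective.

**Theorem 4** *Suppose in addition that the regions are in general position. Then there is a set of $O(N^{3+\varepsilon})$ feasible lines, depending only on the regions, such that for every objective function each optimal line*

- *either belongs to this set,*
- *or touches at most three regions and is locally optimal for the problem restricted by these regions alone.*

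Proof: Take the set of vertex lines. In general position, any other feasible line touches at most three regions. The constraints of the regions that it does not touch are satisfied in a neighbourhood of it. QED

For the algorithm we use the customary model in which operations on semialgebraic sets of bounded complexity take constant time. The merging procedure is that of [KLPS86].

**Theorem 5** *Let $K$ regions be in general position, each with a bounded number of faces, and let the forbidden ones be $\kappa$-fat.*

1. *All vertex lines can be computed in expected time $O(K^{3+\varepsilon})$.*
2. *Let the objective be a continuous semialgebraic function of bounded complexity that attains its minimum on the feasible set whenever this set is nonempty. Then an optimal line can be found, or infeasibility detected, within the same expected time.*

Proof: Fix edges $e,e'$ of different regions $P,P'$. The lines meeting both edges are parametrized by a square. We restrict attention to the part of the square whose lines touch $P$ and $P'$. In this part, each further region excludes a set of bounded complexity, and the lines touching that region form a set of dimension at most one.

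For a group $G$ of further regions, consider the planar map formed by the lines feasible for $G$, together with the portions of the touching curves that are feasible for $G$. Its size is $O(|G|+V(e,e',G))$. Here $V(e,e',G)$ counts the vertex lines of $G\cup\{P,P'\}$ that meet $e$ and $e'$.

Order the other regions randomly, and compute the map for all of them by divide and conquer, merging two maps by a plane sweep. Every crossing found in a merge is feasible for both groups, so it is a vertex of the merged map. Up to a factor $O(\log K)$, the running time is therefore the total size of all maps.

Let $G$ be a random group of size $r$. By Theorem 3, any $r+2$ regions have $O(r^{3+\varepsilon})$ vertex lines. On average, $O(r^{1+\varepsilon})$ of them touch a given pair of these regions. Hence

$$\sum_{e,e'}\mathbb E\,V(e,e',G)=O(K^2r^{1+\varepsilon}).$$

A level of the recursion has $O(K/r)$ groups of size about $r$. Summing over the levels and adjusting $\varepsilon$ proves part 1.

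Every line touching a region meets one of its edges. So the computed arcs and vertices contain all feasible lines that touch at least three regions. For part 2, we first minimize the objective over each of them.

Next, let $S$ be any set of at most two regions, possibly empty. Let $\Gamma_S$ be the set of local minimizers of the objective among the lines touching all regions of $S$. It is semialgebraic of bounded complexity. By the semialgebraic Sard theorem the objective takes finitely many values on $\Gamma_S$, so it is constant on each connected component. We choose one line from each component and test its feasibility directly. This takes $O(K^3)$ time in total. We return the best feasible line found, if there is one.

To prove correctness, take an optimal line $l^*$ whose set $S$ of touched regions is as large as possible. If $|S|\ge3$, then $l^*$ lies on a computed arc or is a computed vertex.

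Otherwise $l^*\in\Gamma_S$, and we claim that its whole component is feasible. If not, follow a path in the component from $l^*$ until it first leaves the feasible set. The line reached is feasible, because the feasible set is closed. It is optimal, and it touches a region outside $S$ as well as all regions of $S$. This contradicts the choice of $l^*$. So the line chosen from this component is optimal. QED

Part 2 applies to the weighted sum of squared Euclidean distances for any number $M$ of facilities, because this objective depends only on their moments up to order two. The expected running time is then $O(M+K^{3+\varepsilon})$. It also applies to the median and center objectives for a fixed semialgebraic norm and a bounded number of facilities.

## 6 Extensions

Theorem 3 also controls the level sets of the restricted center problem with many facilities. Let $d$ be derived from a block norm whose unit ball $B$ has $E$ edges. For $t>0$, a line satisfies $g(l)\le t$ exactly if it meets all polytopes $A_m+(t/w_m)B$. These can be added as required regions. So the set of feasible lines of value at most $t$ has $O((N+ME)^{3+\varepsilon})$ vertex lines.

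Theorem 2 is not specific to projections, since the base endpoints may follow arbitrary polynomial motions of bounded degree in the two parameters.

Two questions remain open here. The first is whether the median problem with many facilities can be solved in time near-cubic in the number of regions and polynomial in $M$. Theorem 4 describes its optimal lines, but Theorem 5 does not cover it. The second is whether Theorem 3 holds for curved fat convex bodies of bounded complexity. Lemma 3 needs straight edges, so our proof does not give this, and it does not contain the theorem of [Rub12] on balls.
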